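# THE EXACT PRICE OF META-ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meta-adaptation uses the sample of a new task twice: to choose a prior, and to train a base learner from that prior. We determine the worst-case cost of doing so with $K$ candidate priors, $m$ examples and a Gibbs base learner at inverse temperature $\beta$. The benchmark is an oracle that knows the best prior for each task. An optimal rule pays the classical price of choosing among $K$ fixed hypotheses, and its odds of error are then multiplied by $e^{\beta/m}$. The relative error of this formula vanishes as $K$ grows, uniformly in $m$. The rule of Friedman & Meir (2023) attains it, and no rule does better, even with full knowledge of the task environment. We also determine the cost up to constants for every $K\ge2$ and any amount of extra data. In particular, at $\beta=m$ no method chooses between two priors with uniformly vanishing excess error. The proofs rest on an exact exponential inequality for Gibbs posteriors and on an exactly solvable Poisson task environment.

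## 1 INTRODUCTION

A learner with few examples depends heavily on its prior. Meta-learning supplies priors from earlier tasks, but the prior that is best on average need not suit the task at hand. It is therefore natural to let the new sample influence the choice of prior as well.

As an illustration, consider an image classifier that has stored one prior for each of several visual domains. Given a small labeled sample from an unknown domain, it can train from every prior and keep one of the results. It could compare training errors, cross-validate, compare marginal likelihoods, or hold out part of the sample. We would like to know how close any such method can come to a learner that is told which prior to use.

PAC-Bayes theory bounds the error of a meta-learned prior on an average task (Pentina & Lampert, 2014; Amit & Meir, 2018; Rothfuss et al., 2021). Friedman & Meir (2023) introduced *meta-adaptation*, which also updates the distribution over priors on the new sample. They analyzed it with data-dependent priors (Dziugaite & Roy, 2018; Rivasplata et al., 2020). For Gibbs base learners their bounds contain a term of order $\beta/m$, as does the sharper bound of Maurer (2024). These upper bounds leave open whether the term comes from the analysis, from the use of the training error, or from the problem itself.

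The negative results that we know of do not decide this. Kearns & Ron (1999) and Nachum et al. (2025) limit the accuracy of cross-validation, and Luo & Barber (2024) limit black-box tests. Gastpar et al. (2024) rule out uniformly tight generalization bounds in overparameterized settings. Grünwald & Langford (2007) and Zhu et al. (2026) quantify the overfitting of particular Bayesian and PAC-Bayesian rules, the latter exactly, against a fixed comparator. Our comparator is itself a trained learner, and the lower bound must cover every rule.

In this work we show that the term belongs to the problem, and we compute it. On the log-odds scale, the price of adaptation is the classical selection price plus $\beta/m$. A price of this order is already unavoidable for two priors, where the oracle's advantage is a single bit.

## 2 BACKGROUND

### 2.1 GIBBS BASE LEARNERS

A task is a distribution $\mathcal D$ on $\mathcal Z$, and an environment $\tau$ is a distribution over tasks. The loss is $\ell:\mathcal H\times\mathcal Z\to[0,1]$, and all maps are assumed measurable. For $S=(z_1,\dots,z_m)\sim\mathcal D^m$ we write

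$$\mathcal L(h,\mathcal D)\triangleq\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad \hat{\mathcal L}(h,S)\triangleq\frac1m\sum_{i=1}^m\ell(h,z_i),$$

and extend both to distributions over $\mathcal H$ by averaging. For a prior $P$ and $\beta>0$, the Gibbs posterior and its expected error are

$$Q^\beta(P,S)(dh)\propto e^{-\beta\hat{\mathcal L}(h,S)}P(dh),\qquad R(P,\mathcal D)\triangleq\mathbb E_S\,\mathcal L(Q^\beta(P,S),\mathcal D).$$

Throughout, $\eta\triangleq\beta/m$ and $\mathrm{kl}$ is the binary KL-divergence. We also use

$$\phi_u(x)\triangleq\frac{xe^u}{1-x+xe^u},\qquad M_x(u)\triangleq1-x+xe^{-u}.$$

The map $\phi_u$ multiplies the odds of $x$ by $e^u$. Direct calculation gives $\phi_u\circ\phi_{u'}=\phi_{u+u'}$ and

$$M_x(u+u')=M_x(u)\,M_{\phi_{-u}(x)}(u'),\qquad \mathrm{kl}(q\|\phi_u(q))=-uq-\log M_{\phi_u(q)}(u).\tag{1}$$

As a function of $u$, the last expression and its derivative vanish at $0$. Its second derivative is

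$$v(u)\triangleq\partial_u\phi_u(q)=\phi_u(q)(1-\phi_u(q)),\qquad v\le\tfrac14,\quad|(\log v)'|\le1.\tag{2}$$

### 2.2 PAC-BAYES BOUNDS FOR META-ADAPTATION

Let $\mathcal P$ be a hyper-prior, that is, a distribution over priors which does not depend on $S$. A hyper-posterior $\mathcal Q$ predicts by drawing $P\sim\mathcal Q$ and then $h\sim Q^\beta(P,S)$. Its errors are denoted $\mathcal L(\mathcal Q,\mathcal D)$ and $\hat{\mathcal L}(\mathcal Q,S)$. Friedman & Meir (2023) study the Gibbs hyper-posterior

$$\mathcal Q^\gamma(dP)\propto e^{-\gamma\hat{\mathcal L}(Q^\beta(P,S),S)}\,\mathcal P(dP),\tag{3}$$

which minimizes $\gamma\hat{\mathcal L}(\mathcal Q,S)+D_{KL}(\mathcal Q\|\mathcal P)$.

**Theorem 2.1.** (Meta-adaptation bound (Friedman & Meir, 2023)) With probability at least $1-\delta$, for all $\mathcal Q$,

$$\mathrm{kl}\big(\hat{\mathcal L}(\mathcal Q,S)\|\mathcal L(\mathcal Q,\mathcal D)\big)\le2\eta^2+\eta\sqrt{\frac{2\log(4/\delta)}m}+\frac{D_{KL}(\mathcal Q\|\mathcal P)+\log(4\sqrt m/\delta)}m.$$

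For $K$ priors, the moment bound of Maurer (2024) implies that selection by training error has expected excess error at most $\eta+\sqrt{\log K/(2m)}$. Better bounds are available for favorable loss landscapes (Maurer, 2025). Our concern is the best guarantee that holds for all priors.

## 3 THE PRICE OF META-ADAPTATION

We first state the two main results and then describe the tools behind them. All proofs are in Appendix A.

### 3.1 The optimal error

**Definition 3.1.** An *adaptation problem* consists of $(\mathcal Z,\mathcal H,\ell)$, priors $P_1,\dots,P_K$ and an environment $\tau$. Its *oracle error* is $\mathbb E_{\mathcal D\sim\tau}\min_kR(P_k,\mathcal D)$. A *rule* $A$ maps $m+t$ examples to a distribution over $\mathcal H$, where $t\ge0$ counts extra examples that the oracle does not train on. We set

$$\mathcal R_t(q)\triangleq\sup_{\text{problems with oracle error}\le q}\ \inf_A\ \mathbb E_{\mathcal D\sim\tau}\,\mathbb E_{S^+\sim\mathcal D^{m+t}}\,\mathcal L(A(S^+),\mathcal D).$$

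A rule need not return one of the $K$ posteriors. It may also depend on $\tau$, so our lower bounds survive any amount of meta-training. Our upper bounds use rules that do not know $\tau$.

**Theorem 3.1.** (The exact price) Let $K\ge2$, $m\ge1$, $\beta>0$ and $q\in(0,\frac12]$. Define $\theta>0$ and $p$ by

$$m\,\mathrm{kl}(q\|\phi_\theta(q))=\log K,\qquad \frac p{1-p}=e^{\theta+\beta/m}\,\frac q{1-q}.\tag{4}$$

If $\theta+\beta/m\le d_0$, then

$$|\mathcal R_0(q)-p|\le C\,(\log K)^{-1/6}\,(p-q),$$

where $C$ depends only on $d_0$. The upper bound is attained by (3) with uniform $\mathcal P$ and $\gamma=m\theta$. It is also attained by choosing the posterior with the smallest training error.

Here $\phi_\theta(q)$ is the classical Chernoff guarantee for choosing among $K$ fixed hypotheses. The remainder is relative to the excess error $p-q$. The theorem therefore identifies the leading constant even when that excess tends to zero, and it covers small $q$.

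For example, fix $\eta$ and let $K\to\infty$ arbitrarily slowly, with $\log K=o(m)$. Then $\mathcal R_0(q)\to\phi_\eta(q)$. At $\beta=m$, an oracle error of $10\%$ becomes $23.2\%$. The largest excess over all $q$ is $\tanh(\eta/4)$.

Weighting priors by marginal likelihood is not optimal. Let $P_1$ put mass $e^{-3\beta/4}$ on a hypothesis of constant loss $0$ and the rest on one of constant loss $1$. Let $P_2$ be a point mass of constant loss $\frac12$. For large $\beta$ the marginal likelihood favors $P_2$, although $R(P_1,\mathcal D)\le e^{-\beta/4}$.

The next theorem covers small $K$ and extra data.

**Theorem 3.2.** (Every $K$, with extra data) Let $q\in(0,\frac12]$. There are $c_q>0$ and a universal $C$ such that, for all $K\ge2$, $m\ge1$, $\beta>0$ and $t\ge0$,

$$c_q\Delta\le\mathcal R_t(q)-q\le C\Delta,\qquad \Delta\triangleq\min\left\{1,\ \frac\beta m+\sqrt{\frac{\log K}m},\ \sqrt{\frac{\log K}t}\right\}.$$

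The last entry is omitted when $t=0$.

The upper bound here is familiar: select either by training error or by validation on the extra examples. The lower bound says that nothing improves on the better of the two by more than a constant factor. With $\beta=m$ and $t=0$, the excess error for two priors stays bounded away from zero as $m\to\infty$.

The same limit applies to estimating the error. Suppose a statistic estimates $\mathcal L(Q^\beta(P,S),\mathcal D)$ with mean absolute error $\varepsilon$ in all problems. Choosing the smaller of two estimates then has excess error at most $2\varepsilon$. Hence $\varepsilon$ is at least of order $\min\{1,\beta/m\}$, for cross-validation and for any information criterion.

### 3.2 An exact moment bound for Gibbs posteriors

For $\theta>0$ put $d\triangleq\theta+\eta$, $c_u\triangleq1-e^{-u}$ and

$$\Lambda(x)\triangleq-m\log M_{\phi_{-\eta}(x)}(\theta)=m\log\frac{1-c_\eta x}{1-c_dx},\qquad \Lambda'(x)=\frac{m(c_d-c_\eta)}{(1-c_\eta x)(1-c_dx)}.\tag{5}$$

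The function $\Lambda$ is increasing and convex on $[0,1]$, with $\Lambda(0)=0$ and $\Lambda(1)=m\theta$.

**Theorem 3.3.** (Gibbs moment bound) Fix any prior $P$, task $\mathcal D$ and $\theta>0$. Draw $S\sim\mathcal D^m$ and $h\sim Q^\beta(P,S)$, and write $L=\mathcal L(h,\mathcal D)$ and $\hat L=\hat{\mathcal L}(h,S)$. For every $x\in[0,1]$,

$$\mathbb E\big[\mathbf 1\{L\ge x\}\,e^{-m\theta\hat L}\big]\le M_{\phi_{-\eta}(x)}(\theta)^m.\tag{6}$$

Moreover,

$$\mathbb E\,e^{\Lambda(L)-m\theta\hat L}\le e(1+m\theta d),\qquad \mathbb E\,\frac{e^{\Lambda(L)-m\theta\hat L}}{(1+c_d\Lambda(L))^2}\le4.5.\tag{7}$$

Thus the training errors of a Gibbs draw obey the Chernoff bound for $m$ independent coins whose odds have been divided by $e^\eta$. Inequality (6) cannot be improved for any $m,\beta,\theta,x$. Take a uniform prior on $n$ hypotheses with independent Bernoulli$(x)$ losses. As $n\to\infty$, the left side tends to $M_x(d)^m/M_x(\eta)^m$, which equals the right side.

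For one fixed prior, the factor $e^\eta$ between the *expected* errors can be deduced from the identity of Aminian et al. (2021), but a bound on expectations does not survive selection. Privacy arguments such as those of Steinke et al. (2023) give binomial tails, tilted by the privacy parameter $2\eta$. Our proof instead writes the partition function as a noise operator applied to a nonnegative function.

**Corollary 3.4.** Fix $\mathcal P$, $\mathcal D$ and $\theta>0$. With probability at least $1-\delta$, simultaneously for all hyper-posteriors $\mathcal Q$,

$$\Lambda(\mathcal L(\mathcal Q,\mathcal D))\le m\theta\,\hat{\mathcal L}(\mathcal Q,S)+D_{KL}(\mathcal Q\|\mathcal P)+\log\frac{e(1+m\theta d)}\delta.$$

This has the form of the bound of Catoni (2007), with $\phi_{-\eta}(\mathcal L)$ in place of $\mathcal L$. At fixed $\eta$ and divergence $o(m)$, it certifies vanishing error when the training error vanishes. Theorem 2.1 then certifies only $1-e^{-2\eta^2}$.

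The weighted inequality in (7) removes the logarithm of $m$ and gives the upper half of Theorem 3.1, for any hyper-prior.

**Theorem 3.5.** Let $q\in(0,1)$ and $\kappa>0$. Suppose each task $\mathcal D$ has a distribution over priors $\mathcal Q_{\mathcal D}$ such that

$$\mathbb E_{\mathcal D\sim\tau}\mathbb E_{P\sim\mathcal Q_{\mathcal D}}R(P,\mathcal D)\le q,\qquad \mathbb E_{\mathcal D\sim\tau}D_{KL}(\mathcal Q_{\mathcal D}\|\mathcal P)\le\kappa.$$

Define $\theta$ and $p$ by (4) with $\kappa$ in place of $\log K$, and let $\gamma=m\theta$. Then

$$\mathbb E\,\mathcal L(\mathcal Q^\gamma,\mathcal D)\le p+(p-q)\,\frac{6+4\log\big(1+\kappa/(1-p)\big)}\kappa.$$

For $K$ priors with oracle error at most $q$, selection by training error obeys the same bound with $\kappa=\log K$.

### 3.3 Environments that defeat every rule

All lower bounds use $\mathcal H=\{1,\dots,K\}\times[0,1)$, with $P_k$ uniform on the $k$-th copy of $[0,1)$. A task splits each copy into at most countably many intervals, called *cells*, and labels each cell good or bad. An example consists of the unlabeled partition and one independent bit per cell. The bit has mean $q$ for a good cell and $\phi_u(q)$ for a bad one, where $u>0$ is the *gap*. The loss of $h$ is the bit of its cell.

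In each environment, good cells occur only in one uniformly random copy $k^*$. Let $G$ be the probability that a draw from $Q^\beta(P_{k^*},S)$ lies in a good cell. Let $s$ be an upper bound, over all rules, on the probability that a draw from the rule does so.

**Lemma 3.6.** If $G\ge s$, then

$$\mathcal R_t(q)-q\ge\frac{G-s}{1+(1-G)e^u}\,\big(\phi_u(q)-q\big).$$

The standard construction hides one good cell among many bad ones. Its log-likelihood ratio fluctuates by about $u\sqrt m$, which can be far larger than the oracle's advantage $\log K$. We overcome this by hiding a Poisson process of good cells in a Poisson process of bad ones. Let $\mathcal E$ be a standard exponential variable, and define the continuous increasing function

$$g_\alpha(\mu)\triangleq1-\mathbb E\exp(-\mu\mathcal E^\alpha).$$

**Proposition 3.7.** (Poisson environment) Let $0<a<\eta$, $0<\alpha\le\frac13$ and $\mu\ge1$. There is an environment with gap $u=(1-\alpha)a$ in which

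$$G\ge g_\alpha\Big(\mu\,(1-a/\eta)^\alpha\,e^{-t\alpha a^2/8}\Big).$$

One may take $s=s(K,\alpha,\mu)$, a number that does not depend on $m,t,\beta,q,a$ and satisfies

$$s(K,\alpha,\mu)<g_\alpha(\mu),\qquad s(K,\alpha,\mu)\le\frac{2\mu^2/\alpha+\log2}{\log K}.$$

The construction combines two known ideas. Poisson processes with exponential intensity, familiar from the random energy model (Derrida, 1981), keep their shape under independent displacements (Ruzmaikina & Aizenman, 2005). Very sparse signals can affect the extremes of a sample while remaining hard to detect (Ingster, 1997; Donoho & Jin, 2004). We match the two exponential rates to the gap. The rule then faces the same statistical experiment at every sample size.

## 4 DISCUSSION AND FUTURE WORK

We have determined the worst-case price of adapting the prior of a Gibbs learner on its own training sample. The meta-adaptation rule (3) is asymptotically optimal, including the leading constant. A better general guarantee requires a smaller $\beta$, additional data, or assumptions on the priors and tasks.

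Two questions remain open. First, our constant is exact only as $K\to\infty$ with $t=0$. For fixed $K$ or $t>0$ we obtain only the order. Second, our lower bounds concern rules that return a distribution over $\mathcal H$, and their environments depend on $m$ and $\beta$. The price may be smaller for majority votes, or for structured classes such as convex losses with log-concave priors.

## A APPENDIX

### A.1 Proof of the moment bound

Given $S\sim\mathcal D^m$ and $\rho\in(0,1]$, form $S'$ by keeping each example independently with probability $\rho$ and redrawing it from $\mathcal D$ otherwise. Put $T_\rho f(S)\triangleq\mathbb E[f(S')\mid S]$. On finite spaces, the next lemma also follows from the maximum diversity theorem of Leinster & Meckes (2016).

**Lemma A.1.** If $f\ge0$ is bounded and $Z=T_\rho f$ is bounded away from zero, then $\mathbb E[f/Z]\le1$.

*Proof.* Let $g=f/Z$. The pair $(S,S')$ is exchangeable, and $T_\rho$ is the square of the self-adjoint operator $T_{\sqrt\rho}$. Hence

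$$\mathbb E[g(S)g(S')]=\mathbb E[(T_{\sqrt\rho}\,g)^2]\ge(\mathbb Eg)^2.$$

Since $1\le\frac12(y+1/y)$ for $y>0$, exchangeability also gives

$$\mathbb E[g(S)g(S')]\le\mathbb E\left[g(S)g(S')\frac{Z(S')}{Z(S)}\right]=\mathbb E\left[g(S)\frac{f(S')}{Z(S)}\right]=\mathbb Eg.$$

So $(\mathbb Eg)^2\le\mathbb Eg<\infty$. □

For $\nu\ge0$ define $A_0(x,\nu)\triangleq1+\nu x$ and $A_1(x,\nu)\triangleq1-\nu e^\eta(1-x)$.

**Lemma A.2.** In the setting of Theorem 3.3, let $B\subseteq\mathcal H$ be a fixed set on which $A_1(L,\nu)>0$. Then

$$\mathbb E\left[\mathbf 1_B(h)\,A_0(L,\nu)^{m(1-\hat L)}A_1(L,\nu)^{m\hat L}\right]\le1.$$

*Proof.* The claim is trivial if $P(B)=0$. Otherwise, replacing $P$ by $P(\cdot\mid B)$ can only increase the left side, so assume $P(B)=1$. Put $\lambda=\nu/c_\eta$, $\rho=1/(1+\lambda)$ and

$$U_h(z)=e^{-\eta\ell(h,z)},\qquad\bar U_h=\mathbb E_{z\sim\mathcal D}U_h(z),\qquad V_h(z)=(1+\lambda)U_h(z)-\lambda\bar U_h.$$

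Convexity gives $\bar U_h\le1-c_\eta L$ and $e^{\eta\ell}\le1-\ell+\ell e^\eta$. Therefore, with $\ell=\ell(h,z)$,

$$\frac{V_h(z)}{U_h(z)}=1+\lambda(1-\bar U_he^{\eta\ell})\ge(1-\ell)A_0(L,\nu)+\ell A_1(L,\nu)\ge A_0(L,\nu)^{1-\ell}A_1(L,\nu)^\ell.\tag{8}$$

In particular $V_h>0$. Let $f(S)=\int\prod_iV_h(z_i)\,P(dh)$. Since $\rho V_h+(1-\rho)\mathbb E_zV_h=U_h$, we have

$$T_\rho f(S)=\int\prod_iU_h(z_i)\,P(dh)\ge e^{-\beta}.$$

This is the normalizing constant of the Gibbs posterior. Consequently

$$\frac{f(S)}{T_\rho f(S)}=\mathbb E_{h\sim Q^\beta(P,S)}\prod_i\frac{V_h(z_i)}{U_h(z_i)},$$

and the claim follows from Lemma A.1 and (8). □

*Proof of Theorem 3.3.* Let $\nu(x)=(c_d-c_\eta)/(1-c_dx)$, which increases with $x$. Substitution gives

$$A_0(x,\nu(x))=e^{\Lambda(x)/m},\qquad A_1(x,\nu(x))=e^{\Lambda(x)/m-\theta}.\tag{9}$$

Both $A_0$ and $A_1$ increase in their first argument. Lemma A.2 with $B=\{L\ge x\}$ and $\nu=\nu(x)$ therefore proves (6).

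For integers $0\le j\le c_dm\theta$, let $B_j=\{h:j\le c_d\Lambda(L)<j+1\}$, and let $x_j$ solve $c_d\Lambda(x_j)=j$. On $B_j$ we have $L\ge x_j$, so $A_1(L,\nu(x_j))\ge A_1(L,\nu(L))>0$. Also

$$\log\frac{A_0(L,\nu(L))}{A_0(L,\nu(x_j))}=\int_{x_j}^L\frac{L\nu(x)}{1+L\nu(x)}\cdot\frac{c_d}{1-c_dx}\,dx\le\frac{c_d}m\int_{x_j}^L\Lambda'(x)\,dx\le\frac1m.$$

Here we used (5) and

$$\frac{L\nu(x)}{1+L\nu(x)}\le\frac{\nu(x)}{1+\nu(x)}\le\frac{\nu(x)}{1+x\nu(x)}=\frac{c_d-c_\eta}{1-c_\eta x}.$$

Lemma A.2 with $\nu=\nu(x_j)$, together with (9), now gives $\mathbb E[\mathbf 1_{B_j}e^{\Lambda(L)-m\theta\hat L}]\le e$. The sets $B_j$ partition $\mathcal H$, and there are at most $1+m\theta d$ of them. Summing proves the first part of (7). Summing with weights $(1+j)^{-2}$ proves the second, since $e\pi^2/6<4.5$. □

*Proof of Corollary 3.4.* Average the first part of (7) over $P\sim\mathcal P$. By Markov's inequality, with probability at least $1-\delta$,

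$$\mathbb E_{P\sim\mathcal P}\,\mathbb E_{h\sim Q^\beta(P,S)}\,e^{\Lambda(L)-m\theta\hat L}\le e(1+m\theta d)/\delta.$$

On this event, apply the Donsker–Varadhan inequality to the pair $(P,h)$. As in Friedman & Meir (2023), the conditional law of $h$ is the same under $\mathcal Q$ and $\mathcal P$, so the divergence is $D_{KL}(\mathcal Q\|\mathcal P)$. Jensen's inequality for $\Lambda$ finishes the proof. □

### A.2 Proof of Theorem 3.5

Fix $P$ and $\mathcal D$, and write $Q_S=Q^\beta(P,S)$. For independent samples $S$ and $\tilde S$,

$$\beta\big[\hat{\mathcal L}(Q_S,\tilde S)-\hat{\mathcal L}(Q_S,S)+\hat{\mathcal L}(Q_{\tilde S},S)-\hat{\mathcal L}(Q_{\tilde S},\tilde S)\big]=D_{KL}(Q_S\|Q_{\tilde S})+D_{KL}(Q_{\tilde S}\|Q_S)\ge0.$$

Taking expectations gives the known fact $\mathbb E\hat{\mathcal L}(Q_S,S)\le R(P,\mathcal D)$. Comparing the minimizer $\mathcal Q^\gamma$ with $\mathcal Q_{\mathcal D}$ then yields

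$$\mathbb E\big[\gamma\hat{\mathcal L}(\mathcal Q^\gamma,S)+D_{KL}(\mathcal Q^\gamma\|\mathcal P)\big]\le\gamma q+\kappa=\Lambda(p).\tag{10}$$

The equality follows from (1), (4) and (5). Selection by training error also satisfies (10), since every point mass has divergence $\log K$ from the uniform hyper-prior. We use no other property of the rule.

Let $Y=\mathbb E\Lambda(L)$ under the law of $(\mathcal D,S,P,h)$ produced by the rule. Apply the Donsker–Varadhan inequality against the law in which $P\sim\mathcal P$. The second part of (7), inequality (10) and concavity of the logarithm give

$$Y\le\Lambda(p)+\log4.5+2\log(1+c_dY).$$

Put $y=\max\{Y-\Lambda(p),0\}$. We have $1+c_dY\le(1+c_d\Lambda(p))(1+y)$ and $2\log(1+y)\le y/2+1.3$. Hence

$$y\le6+4\log(1+c_d\Lambda(p)).$$

Let $J=(p-q)\Lambda'(p)$. Convexity gives $\Lambda(q)\le q\Lambda(1)=\gamma q$, so $J\ge\Lambda(p)-\Lambda(q)\ge\kappa$. Since $p-q=c_dp(1-p)/(1-c_dp)$, it also gives

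$$c_d\Lambda(p)\le c_d\,p\,\Lambda'(p)\le J/(1-p).$$

Finally, $\Lambda'(p)(\mathbb EL-p)\le Y-\Lambda(p)\le y$. Together these imply

$$\frac{\mathbb EL-p}{p-q}\le\frac{6+4\log(1+J/(1-p))}J.$$

The right side decreases in $J$, and $J\ge\kappa$. □

### A.3 Proof of Lemma 3.6

Write $\delta=\phi_u(q)-q\le qe^u$. The oracle error is at most $q+(1-G)\delta$, and every rule has error at least $q+(1-s)\delta$. Keep the task with probability

$$w=\frac q{q+(1-G)\delta}\ge\frac1{1+(1-G)e^u},$$

and otherwise replace it by a task whose losses are all zero. The oracle error is now at most $q$. Every rule has error at least $w(q+(1-s)\delta)=q+w(G-s)\delta$. □

### A.4 Proof of Proposition 3.7

We use the superposition, marking and displacement theorems for Poisson processes (Kingman, 1993). We also use that the KL-divergence between Poisson processes with intensities $f_1$ and $f_0$ equals $\int(f_1\log(f_1/f_0)+f_0-f_1)$ (Leskelä, 2024, Theorem 5.2).

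**The environment.** Put $N=m+t$, $b=\alpha a$ and $p_u=\phi_u(q)$, so that $u=a-b$. For each copy, draw an independent Poisson process of bad points on $\mathbb R$ with intensity

$$M_{p_u}(a)^{-N}\,ae^{ax}.$$

In copy $k^*$, add an independent process of good points with intensity

$$\mu M_q(b)^{-N}\,be^{bx}.$$

Almost surely, each copy has finitely many points below any level. Also $\sum e^{-\eta x}<\infty$, because $b<a<\eta$. Give each point $x$ a cell of length proportional to $e^{-\eta x}$, and arrange the cells in increasing order of $x$. The choice $u=a-b$ ensures that

$$\xi\triangleq\phi_{-a}(p_u)=\phi_{-b}(q).$$

**The Gibbs learner.** A cell at $x$ with $X$ errors on $S$ has posterior mass proportional to $e^{-\eta(x+X)}$. Give each cell an independent standard exponential $\mathcal E$. The cell minimizing $x+X+\eta^{-1}\log\mathcal E$ is then a posterior draw.

Displacing a Poisson process of intensity proportional to $e^{cx}$ by independent copies of a variable $W$ multiplies its intensity by $\mathbb Ee^{-cW}$. The mean numbers of displaced bad and good points below $x$ are therefore $C_0e^{ax}$ and $C_1e^{bx}$, where

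$$C_0=\Gamma(1-a/\eta)\,M_{p_u}(a)^{-t},\qquad C_1=\mu\,\Gamma(1-b/\eta)\,M_q(b)^{-t}.$$

If $x_0$ is the lowest displaced bad point, then $C_0e^{ax_0}$ is standard exponential. Conditioning on it gives $G=g_\alpha(C_1C_0^{-\alpha})$.

Let $\chi(c)=\log(1-\xi+\xi e^c)$. Then $M_{p_u}(a)=e^{-\chi(a)}$ and $M_q(b)=e^{-\chi(b)}$. Since $\chi(0)=0$ and $\chi''\le\frac14$, we have $\alpha\chi(a)-\chi(\alpha a)\le\alpha a^2/8$. Moreover, $1\le\Gamma(1-y)\le1/(1-y)$ for $0<y<1$. Hence

$$C_1C_0^{-\alpha}\ge\mu(1-a/\eta)^\alpha e^{-t\alpha a^2/8},$$

which proves the bound on $G$.

**An arbitrary rule.** Reveal to the rule every position $x$, together with its copy and its $N$ bits $\zeta\in\{0,1\}^N$. These data determine the examples. Make the invertible change of variables $(x,\zeta)\mapsto(y,\zeta)$, where $y=e^{a(x+|\zeta|)}$ and $|\zeta|$ counts the ones.

For fixed $\zeta$, the mean number of bad points below $y$ in a copy is

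$$M_{p_u}(a)^{-N}\,y\,e^{-a|\zeta|}\,p_u^{|\zeta|}(1-p_u)^{N-|\zeta|}=y\;\xi^{|\zeta|}(1-\xi)^{N-|\zeta|}.$$

For good points the same calculation gives $\mu y^\alpha\,\xi^{|\zeta|}(1-\xi)^{N-|\zeta|}$. In the new coordinates, the bits are thus independent of the positions, the labels and $k^*$. They serve only as randomization.

What remains is $K$ unit-rate Poisson processes on $(0,\infty)$, with additional good points of intensity $r(y)=\mu\alpha y^{\alpha-1}$ in copy $k^*$. This experiment depends only on $(K,\alpha,\mu)$. Let $s(K,\alpha,\mu)$ be its optimal probability of selecting a good point.

Let $\mathbb P_k$ be the law of the unlabeled points given $k^*=k$, and let $\mathbb P_0$ be their law with no good points. Then

$$D_{KL}(\mathbb P_k\|\mathbb P_0)+D_{KL}(\mathbb P_0\|\mathbb P_k)=\int_0^\infty r\log(1+r)\,dy.$$

The integral over $[1,\infty)$ is at most $\int_1^\infty r^2\le\mu^2\alpha$. On $(0,1]$ we have $1+r\le(1+\mu\alpha)/y$, so that part is at most $\mu^2\alpha+\mu/\alpha$. The total is at most $2\mu^2/\alpha$.

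This also bounds the mutual information between $k^*$ and the points. Selecting a good point identifies $k^*$, so Fano's inequality gives $s\le(2\mu^2/\alpha+\log2)/\log K$.

Both divergences are finite, so the laws $\mathbb P_k$ are mutually absolutely continuous. The posterior probabilities $\omega_k$ of $\{k^*=k\}$ are therefore all positive almost surely. Given $k^*$ and the points, a point $y$ in copy $k^*$ is good with probability $\pi(y)=r(y)/(1+r(y))$, which is positive and decreasing. If $Y_k$ is the lowest point of copy $k$, then

$$s=\mathbb E\max_k\omega_k\pi(Y_k)<\mathbb E\sum_k\omega_k\pi(Y_k)=\Pr(Y_{k^*}\text{ is good})=g_\alpha(\mu).\qquad\square$$

### A.5 Proof of Theorem 3.1

The classical part of the price comes from the standard environment.

**Lemma A.3.** Split each copy into $n$ equal cells, and make one of the $Kn$ cells good, uniformly at random. Let $p_u=\phi_u(q)$ and $X\sim\mathrm{Bin}(m,q)$. Let $W$ be the log-likelihood ratio, good against bad, of the $N=m+t$ bits of the good cell. It has mean $N\,\mathrm{kl}(q\|p_u)$ and variance $Nu^2q(1-q)$. For all real $x$ and $y$,

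$$1-G\le\Pr(X>x)+(n-1)e^{\eta x}M_{p_u}(\eta)^m,$$

and one may take $s=\Pr(W>y)+e^y/(Kn)$.

*Proof.* If the good cell has at most $x$ errors, its unnormalized Gibbs weight is at least $e^{-\eta x}$. Each bad cell has expected weight $M_{p_u}(\eta)^m$. This proves the first claim.

Let $A_j$ be the mass that a rule gives to cell $j$, and let $W_j$ be that cell's log-likelihood ratio. Write $\mathbb E_j$ for expectation when cell $j$ is good, and $\mathbb E_0$ when all cells are bad. Then $\mathbb E_j[A_j\mathbf 1\{W_j\le y\}]\le e^y\,\mathbb E_0A_j$. Average over $j$ and use $\sum_jA_j=1$. □

*Proof of Theorem 3.1.* Put $\kappa=\log K$, $\epsilon=\kappa^{-1/6}$ and $d=\theta+\eta$. Implicit constants depend only on $d_0$. The upper bound follows from Theorem 3.5, because $1/(1-p)\le1+e^{d_0}$.

A task with constant loss $q$ shows that $\mathcal R_0(q)\ge q$. We may therefore assume that $\epsilon$ is smaller than any given constant. It suffices to find an environment with

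$$(1-3\epsilon)d\le u\le d,\qquad1-G=O(\epsilon),\qquad s=O(\epsilon).\tag{11}$$

Indeed, (2) then gives $p-\phi_u(q)\le3\epsilon e^{d_0}(p-q)$, and Lemma 3.6 gives $\mathcal R_0(q)-q\ge(1-O(\epsilon))(p-q)$.

*Case 1: $\theta<\epsilon d$.* Use Proposition 3.7 with $a=(1-\epsilon)\eta$, $\alpha=\epsilon$ and $\mu=1/\epsilon$. Then $u=(1-\epsilon)^2\eta\ge(1-3\epsilon)d$ and $s\le(2\epsilon^{-3}+1)\epsilon^6$. Since $\epsilon^\epsilon\ge\frac23$,

$$1-G\le\Pr(\mathcal E<\epsilon)+\exp(-\mu\epsilon^{2\epsilon})\le\epsilon+e^{-4/(9\epsilon)}.$$

So (11) holds.

*Case 2: $\theta\ge\epsilon d$.* Put $\theta'=(1-\epsilon)\theta$, $u=\eta+\theta'$ and $\sigma=\sqrt{mq(1-q)}$. Use Lemma A.3 with

$$x=mq+\frac\sigma{\sqrt\epsilon},\qquad y=m\,\mathrm{kl}(q\|p_u)+\frac{u\sigma}{\sqrt\epsilon},\qquad n=\big\lceil\epsilon\,e^{-\eta x}M_{p_u}(\eta)^{-m}\big\rceil.$$

Chebyshev's inequality gives $1-G\le2\epsilon$ and $\Pr(W>y)\le\epsilon$. By (1) and convexity in the gap,

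$$\mathrm{kl}(q\|p_u)+\eta q+\log M_{p_u}(\eta)=\mathrm{kl}(q\|\phi_{\theta'}(q))\le(1-\epsilon)\kappa/m.$$

Consequently

$$\frac{e^y}{Kn}\le\frac1\epsilon\exp\left(-\epsilon\kappa+\frac{2d\sigma}{\sqrt\epsilon}\right).$$

By (2), $\kappa\ge e^{-d_0}\theta^2\sigma^2/2$, so $d\sigma\le\theta\sigma/\epsilon=O(\epsilon^{-4})$. The exponent is thus $-\epsilon^{-5}+O(\epsilon^{-9/2})$. Hence $s=O(\epsilon)$, and (11) holds. □

### A.6 Proof of Theorem 3.2

Write $\kappa=\log K$ and $N=m+t$.

**Upper bound.** The bound $1$ is trivial. Choosing among the $K$ posteriors by their error on the $t$ extra examples costs at most $\sqrt{\kappa/(2t)}$, by Hoeffding's maximal inequality.

With $p$ as in (4), Pinsker's inequality and (2) give $p-q\le\sqrt{\kappa/(2m)}+\eta/4$. If $p\le\frac34$, Theorem 3.5 bounds the excess error by $26(p-q)$. If $p>\frac34$, the excess is at most $1\le4(p-q)$.

**Lower bound.** We have $\Delta\le\Delta_1+\Delta_2$, where

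$$\Delta_1=\min\{1,\sqrt{2\kappa/N}\},\qquad\Delta_2=\min\{1,\eta,\sqrt{\kappa/t}\}.$$

For $u\le1$, (2) gives $\phi_u(q)-q\ge uq(1-q)/e$. By Lemma 3.6, it suffices to find, for each $i$, an environment with $u\le1$ in which $u/\Delta_i$ and $G-s$ exceed universal positive constants.

For $\Delta_1$, use Lemma A.3 with $n=1$, $u=\Delta_1/20$ and $y=\kappa/2$. Then $G=1$. The variable $W$ has mean at most $Nu^2/8\le\kappa/4$ and variance at most $\kappa/800$. Hence $s\le1/(50\kappa)+K^{-1/2}<\frac34$.

For $\Delta_2$, use Proposition 3.7 with $\mu=1$ and $a=c\Delta_2$, where $c\le\frac1{10}$. Then $u\ge\frac23c\Delta_2$.

If $\kappa\ge120$, take $\alpha=40/\kappa$ and $c=\frac1{10}$. Then $s<0.06$, while

$$G\ge g_\alpha(0.9\,e^{-0.05})\ge\Pr(\mathcal E\ge1)\,(1-e^{-1/2})>0.14.$$

If $\kappa<120$, take $\alpha=\frac13$. Then $G\ge g_{1/3}\big((1-c)e^{-5c^2}\big)$, and this bound tends to $g_{1/3}(1)$ as $c\to0$. There are finitely many such $K$, and each satisfies $s(K,\frac13,1)<g_{1/3}(1)$. A sufficiently small universal $c$ therefore makes $G-s$ at least a universal positive constant. □
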